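\documentclass[preprint,authoryear,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\op}{\mathrm{op}}
\newcommand{\HS}{\mathrm{HS}}

\begin{document}

\begin{frontmatter}
\title{A Tight Second-Order Error Bound for the Optimal Margin Distribution Machine}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Optimal margin Distribution Machine (ODM) comes with a leave-one-out bound on its expected error. On noisy data, bounds of this type exceed the loss of the best predictor of squared norm $K$ by a term of order $\sqrt{K/m}$, where $m$ is the sample size. We show that the true worst-case order is $(K/m)^{2/3}$. The upper bound follows from an inequality in which the influence of a single example enters only at second order. It holds for the unmodified algorithm, every bounded kernel and every distribution, has no logarithmic factor, and extends to smooth convex margin losses. In particular, ODM approaches the Cantelli bound given by the margin mean and variance at the rate $m^{-2/3}$. A matching lower bound shows that no setting of the regularization parameter gives a better order.
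\end{abstract}
\end{frontmatter}

\section{Introduction}

Large margin classifiers are traditionally explained by their smallest margin. Work on boosting \citep{RS06,GZ13} moved attention to the whole margin distribution, and led \citet{ZZ16} to the Optimal margin Distribution Machine (ODM), a kernel method that penalizes deviations of the margins on both sides of a target value. Their main guarantee (Theorem~3 of that paper) bounds the expected error of ODM by counting the examples that could be misclassified when left out.

Such a count pays for the amount $h$ by which one example can move its own margin. Strong regularization makes $h$ small, but it costs $K/(hm)$ against a predictor of squared norm $K$. The best dimension-free analyses we know, by leave-one-out arguments, stability or Rademacher complexity \citep{Zhang03,SST10,LY20}, all lead to the trade-off
\begin{align*}
\text{expected error}\ \le\ L+O\Big(h+\frac{K}{hm}\Big),
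\end{align*}
where $L\le1$ is the normalized loss of the predictor. When $L$ is a positive constant, the remainder is at best $\sqrt{K/m}$. This order is unavoidable for the excess surrogate loss \citep{SST10,Shamir15}. We will see that it is also unavoidable for leave-one-out inequalities that hold for every sample.

In this paper we prove that, on i.i.d.\ data, the term linear in $h$ is absent:
\begin{align*}
\text{expected error}\ \le\ L+\frac{K}{hm}+O\Big(h^2+\frac{h}{\sqrt m}\Big).
\end{align*}
The remainder thus becomes $(K/m)^{2/3}$. The reason is that the surrogate loss overestimates the error, and the overestimate pays for the sampling fluctuations of the classifier up to second order. We also prove that $(K/m)^{2/3}$ is the exact worst-case order for ODM.

Section~\ref{sec:pre} fixes notation and recalls the original bound. Section~\ref{sec:form} normalizes the problem and derives the first-order bound for comparison. Section~\ref{sec:analysis} proves the upper and lower bounds. Related work is discussed in Section~\ref{sec:related}, and Section~\ref{sec:conc} closes the paper.

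\section{Preliminaries}\label{sec:pre}

Let $\phi$ map instances to a separable Hilbert space $\Hc$. We assume $\|\phi(x)\|\le1$, which holds for the RBF kernel and, after rescaling, for every bounded kernel. An example $(x,y)$ with $y\in\{\pm1\}$ enters only through $z=y\phi(x)$. Let $P$ be the law of $z$, and let $z_1,z_2,\ldots$ be independent draws from $P$. The margin of $w$ at $z$ is $\ip wz$, and the error of $w$ is
\begin{align*}
R(w)=P\{z:\ip wz\le0\}.
\end{align*}
Given $C_1>0$, $C_2\ge0$ and $0\le D<1$, ODM minimizes
\begin{align}\label{eq:odm}
\frac12\|w\|^2+\frac1m\sum_{i=1}^m\big(C_1\xi_i^2+C_2\xi_i'^2\big),
\end{align}
where $\xi_i=(1-D-\ip w{z_i})_+$ and $\xi_i'=(\ip w{z_i}-1-D)_+$.

The optimal dual variables are $2C_1\xi_i/m$ and $2C_2\xi_i'/m$. After this substitution, the bound on the expected error in Theorem~3 of \citet{ZZ16} is
\begin{align}\label{eq:old}
\frac1m\E\Big[\sum_{\xi_i>0}\Big(\xi_i+\frac{2C_1}{m}\|z_i\|^2\xi_i+D\Big)+\sum_{\xi'_i>0}\Big(\xi'_i+\frac{2C_2}{m}\|z_i\|^2\xi'_i-D\Big)\Big].
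\end{align}
For $D>0$ this statement needs a correction, because the second sum can be negative.\footnote{On the line, let $z=(1-D)/(2+2D)$ with a small probability $\pi$, and $z=1$ otherwise. Fix a large $C_1=C_2$ and let $m\to\infty$. The solution converges to a point of $(1+D,1+D+\pi]$, so the limit of (\ref{eq:old}) is at most $2\pi-(1-\pi)D<0$.} It is valid without the second sum, as we check in Section~\ref{sec:form}.

We will use the Efron--Stein inequality \citep{ES81} in the following form. If $X$ is a square-integrable function of independent variables $z_1,\ldots,z_n$, and $X_i$ is any function of these variables except $z_i$, then $\operatorname{Var}X\le\sum_i\E(X-X_i)^2$. We also use the Schur test: if the absolute row and column integrals of a kernel are at most $a$ and $a'$, its operator norm is at most $\sqrt{aa'}$.

\section{Formulation}\label{sec:form}

Call $\ell:\mathbb R\to[0,\infty)$ \emph{$\beta$-admissible} if it is convex and differentiable, $\ell(0)=1$, and the residual $r=-\ell'/2$ is $\beta$-Lipschitz with $r(0)=1$. Then $r$ is nonincreasing, and
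\begin{align}\label{eq:loss}
0\le\ell(t')-\ell(t)+2r(t)(t'-t)\le\beta(t'-t)^2,\qquad r(t)^2\le\beta\ell(t).
\end{align}
The last inequality follows by taking $t'=t+r(t)/\beta$, and it implies $\beta\ge1$. For $h>0$ define
\begin{align}\label{eq:erm}
w_m=\mathop{\rm argmin}_{w\in\Hc}\ \sum_{i=1}^m\ell(\ip w{z_i})+\frac{\|w\|^2}{h},\qquad L(u)=\E\,\ell(\ip uz).
\end{align}
The solution of (\ref{eq:odm}) is $(1-D)w_m$, where
\begin{align}\label{eq:odmloss}
h=\frac{2C_1}{m},\qquad \ell(t)=(1-t)_+^2+\frac{C_2}{C_1}\Big(t-\frac{1+D}{1-D}\Big)_+^2 .
\end{align}
This loss is admissible with $\beta=\max\{1,C_2/C_1\}$, whatever the value of $D$. Any nonnegative convex loss with a Lipschitz derivative and $\ell'(0)<0$, such as the logistic loss, becomes admissible after rescaling the two axes.

From now on let $n=m+1$, and let $w_n$ solve (\ref{eq:erm}) on $z_1,\ldots,z_n$ with the same $h$. Write
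\begin{align*}
f=\ip{w_m}{z_n},\qquad t=\ip{w_n}{z_n},\qquad r_i=r(\ip{w_n}{z_i}),\qquad \Delta=w_n-w_m .
\end{align*}
Thus $f$ is the left-out margin, $t$ is the fitted margin, and $\E R(w_m)=\Pr(f\le0)$. The next lemma collects standard stability facts \citep{JH99,BE02,Zhang03}.

\begin{lemma}\label{lem:stab}
We have $w_n=h\sum_{i\le n}r_iz_i$ and $\|\Delta\|\le h|r_n|$, and $t-f=\alpha r_n$ for some $\alpha\in[0,h\|z_n\|^2]$. Moreover, $\ell(t)\le\ell(f)$, $\E r_n^2\le\beta$, and $\E\ell(t)\le L(u)+\|u\|^2/(hn)$ for every $u\in\Hc$.
\end{lemma}

\begin{proof}
The first identity is the optimality condition. Subtract the same condition for $w_m$ and take the inner product with $\Delta$. Since $r$ is nonincreasing, $\|\Delta\|^2\le hr_n\ip\Delta{z_n}$. This gives the claims about $\Delta$ and $t-f$. Adding the inequalities that express the optimality of $w_n$ against $w_m$ and of $w_m$ against $w_n$ gives $\ell(t)\le\ell(f)$. Comparing $w_n$ with $u$ and using exchangeability bounds $\E\ell(t)$. The case $u=0$, together with (\ref{eq:loss}), gives $\E r_n^2\le\beta$.
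\end{proof}

For the ODM loss, Lemma~\ref{lem:stab} shows that $f\le0$ implies $(1-t)(1+h\|z_n\|^2)\ge1$. In the original variables this reads $\xi_n(1+h\|z_n\|^2)+D\ge1$, which proves the leave-one-out bound (\ref{eq:old}) without its second sum. Squaring instead gives the first-order bound, in the style of \citet{Zhang03},
\begin{align}\label{eq:first}
\E R(w_m)\le(1+h)^2\Big(L(u)+\frac{\|u\|^2}{hm}\Big).
\end{align}
For $\|u\|^2\le K$ and the best $h$, this is $L(u)+O(\sqrt{L(u)K/m}+K/m)$.

The linear term is present in both (\ref{eq:old}) and (\ref{eq:first}). Let $e_1,e_2,\ldots$ be orthonormal, and let $z$ equal $e_1$, $e_2$, $-e_2$ with probabilities $\frac12,\frac14,\frac14$, so that $L(e_1)=\frac12$. For $D=0$, $C_1=C_2$, fixed $h$ and $m\to\infty$, the two bounds tend to $(1+h)/2$ and $(1+h)^2/2$.

A more careful count on a fixed sample cannot remove it. If $z_1,\ldots,z_n$ are orthonormal and $K\le n$, then every left-out margin is zero, whereas $u=\sqrt{K/n}\sum_iz_i$ has empirical loss $(1-\sqrt{K/n})^2$. Our proof therefore uses the independence of the examples and the fact that $u$ does not depend on them.

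\section{Analysis}\label{sec:analysis}

In Sections~\ref{sec:gap}--\ref{sec:upper}, $\ell$ is any $\beta$-admissible loss, and $c$ denotes constants that depend only on $\beta$.

\subsection{Surrogate Gap and Margin Fluctuation}\label{sec:gap}

Conditioning on $z_n=z$, define
\begin{align*}
p(z)&=\Pr(f\le0\mid z), & \sigma(z)&=\E[\ell(f)-\I(f\le0)\mid z],\\
g(z)&=\E[r_n\mid z], & Q(z)&=-\operatorname{Cov}(r(t),t\mid z).
\end{align*}
We call $\sigma=\E\sigma(z_n)$ the \emph{gap} and $Q=\E Q(z_n)$ the \emph{fluctuation}. Since $\ell(f)\ge1-2f$,
\begin{align}\label{eq:gap}
\sigma(z)\ge\E\big[2|f|\,\I(f\le0)+\ell(f)\,\I(f>0)\mid z\big]\ge0 .
\end{align}
Let $(f',t')$ be a conditionally independent copy of $(f,t)$ given $z_n$, and put $W=(r(t)-r(t'))(t'-t)$. Then $\E[W\mid z]=2Q(z)$ and $\beta W\ge(r(t)-r(t'))^2$. Hence $Q(z)\ge0$, and the centered residuals $\tilde r_i=r_i-g(z_i)$ satisfy
\begin{align}\label{eq:centered}
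\E[\tilde r_i\mid z_i]=0,\qquad \E[\tilde r_i\ip{w_n}{z_i}]=-Q,\qquad \E\tilde r_i^2\le\beta Q .
\end{align}

The following lemma reduces our task to comparing $Q$ with $\sigma$.

\begin{lemma}\label{lem:reduce}
For every $u\in\Hc$,
\begin{align*}
\E R(w_m)\le L(u)+\frac{\|u\|^2}{hn}+4Q-\sigma+\frac32\beta^2h^2+\frac{\beta h}{n}.
\end{align*}
\end{lemma}

\begin{proof}
Apply (\ref{eq:loss}) at the point $t$, to bound $\ell(f)$ from above and $\ell(\ip u{z_n})$ from below. With Lemma~\ref{lem:stab}, this gives
\begin{align}\label{eq:lin}
\ell(f)\le\ell(\ip u{z_n})+2r_n\ip u{z_n}-2r_nf+\beta h^2r_n^2 .
\end{align}
Let $\mu=\E[r_nz_n]=\E[g(z_n)z_n]$, so that $\E w_n=hn\mu$. Since $w_m$ and $z_n$ are independent,
\begin{align*}
\E[g(z_n)f]=\ip\mu{\E w_n-\E\Delta}\ge hn\|\mu\|^2-h\sqrt\beta\,\|\mu\| .
\end{align*}
By (\ref{eq:centered}) and the Cauchy--Schwarz inequality,
\begin{align*}
\E[\tilde r_nf]=-Q-\E[\tilde r_n(t-f)]\ge-Q-\beta h\sqrt Q\ge-2Q-\beta^2h^2/4 .
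\end{align*}
Taking expectations in (\ref{eq:lin}), we obtain
\begin{align*}
\E\ell(f)\le L(u)+2\big(\|u\|+h\sqrt\beta\big)\|\mu\|-2hn\|\mu\|^2+4Q+\tfrac32\beta^2h^2 .
\end{align*}
The terms containing $\mu$ add up to at most $(\|u\|^2+\beta h^2)/(hn)$. Finally, $\E R(w_m)=\E\ell(f)-\sigma$.
\end{proof}

The difficult points are those that are usually misclassified and yet contribute little to the gap. They lie in
\begin{align*}
\mathcal N=\{z:\ p(z)\ge1/2,\ \sigma(z)\le1\}.
\end{align*}

\begin{lemma}\label{lem:types}
Let $h\le1/(16\beta)$ and $c_1=217\beta^2$.
\begin{enumerate}
\item[(a)] If $z\in\mathcal N$, then $g(z)^2\le2\beta$ and $\E[|f|\mid z]\le c_1(\sigma(z)+Q(z))$.
\item[(b)] If $z\notin\mathcal N$, then $g(z)^2\le c_1(\sigma(z)+Q(z))$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first show that
\begin{align}\label{eq:pair}
f\le0<f'\quad\Longrightarrow\quad 1+f'\le3\beta\ell(f')+54W .
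\end{align}
If $t>0$, then $r(t)\le1$ and so $t\le f+h$. Thus in any case $t\le h\le1/16$, and $r(t)\ge1-\beta h\ge15/16$. There are three cases.

1) $f'\le1/4$. Then $\ell(f')\ge1/2$, which suffices.

2) $f'>1/4$ and $r(t')>3/4$. Lemma~\ref{lem:stab} gives $f'\le t'$, and $1=\ell(0)\ge2r(t')t'$ gives $t'\le2/3$. Also $\beta\ell(f')\ge r(f')^2\ge9/16$. Hence $1+f'\le5/3\le3\beta\ell(f')$.

3) $f'>1/4$ and $r(t')\le3/4$. If $r(t')\ge0$, then $t'\ge f'$. Otherwise $t'>0$ and $|r(t')|\le\beta t'$, so $t'\ge f'/(1+\beta h)\ge16f'/17$. Either way $t'-t\ge f'/2$. Hence $W\ge3f'/32$ and $1+f'\le5f'\le54W$.

Taking conditional expectations in (\ref{eq:pair}) and using (\ref{eq:gap}), we get
\begin{align}\label{eq:product}
p(z)\,\E[(1+f)\I(f>0)\mid z]\le108\beta(\sigma(z)+Q(z)).
\end{align}
Furthermore, by (\ref{eq:loss}) and Lemma~\ref{lem:stab},
\begin{align}\label{eq:g}
g(z)^2\le\beta\,\E[\ell(f)\mid z]=\beta(p(z)+\sigma(z)).
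\end{align}
Part (a) follows from (\ref{eq:gap}), (\ref{eq:product}) and (\ref{eq:g}). If $z\notin\mathcal N$, then either $\sigma(z)>1\ge p(z)$, or $p(z)<1/2$. In the latter case (\ref{eq:product}) gives $p(z)\le216\beta(\sigma(z)+Q(z))$. So (b) follows from (\ref{eq:g}).
\end{proof}

\subsection{Decomposition of the Sampling Noise}

On $\mathcal N$, Lemma~\ref{lem:types} controls only the first absolute moment of the margin. To use this, we write the sampling noise as a population average with \emph{uniformly} small coefficients, plus a vector that barely changes any margin. We obtain the coefficients by repeated expansion and truncation, an idea taken from the construction of Kashin representations by \citet{LV10}. Their uncertainty principle is not available here, and we replace it by variance estimates.

\begin{lemma}\label{lem:decomp}
Let $\psi$ be a measurable map from the unit ball of $\Hc$ to itself, let $\nu=nP$ and $0<\varepsilon\le1$, and put $s=\sum_{i\le n}\psi(z_i)$. There is a random function $\theta$, determined by $s$, such that $|\theta(z)|\le\varepsilon$ and $\E\theta(z)=0$ for each fixed $z$, and the vectors
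\begin{align*}
A=\int\theta(z)\psi(z)\,d\nu(z),\qquad B=s-\E s-A
\end{align*}
satisfy $\E\ip AB\ge0$ and $\E\ip{z_i}B^2\le(2200/\varepsilon)^2$ for all $i\le n$.
\end{lemma}

\begin{proof}
\emph{1) Construction.} Define $\Psi:L^2(\nu)\to\Hc$ by $\Psi b=\int b\psi\,d\nu$, so that $(\Psi^*v)(z)=\ip{\psi(z)}v$. For $k\ge0$ let
\begin{gather*}
\varepsilon_k=2^{-k}\varepsilon/16,\qquad \Lambda_k=64\cdot2^k,\qquad T_k=(\Lambda_k/\varepsilon_k)^2=16^kT_0,\\
G_k=(\Psi\Psi^*+T_kI)^{-1},\qquad \Pi_k=\Psi^*G_k\Psi .
\end{gather*}
The spectral theorem gives
\begin{align}\label{eq:spectral}
\|\Pi_k\|_\op\le1,\qquad \|G_k\Psi\|_\op=\|\Psi^*G_k\|_\op\le\frac1{2\sqrt{T_k}} .
\end{align}
The kernel of $\Pi_k$ is $\ip{\psi(z)}{G_k\psi(z')}$. Each of its rows has $L^2(\nu)$ norm at most $1/(2\sqrt{T_k})$.

Let $\chi_k$ be the odd function with $\chi_k'(x)=\min\{1,(|x|/\varepsilon_k-3)_+\}$. It is $1$-Lipschitz and vanishes on $[-3\varepsilon_k,3\varepsilon_k]$. Its derivative is $1/\varepsilon_k$-Lipschitz, and $|x-\chi_k(x)|\le4\varepsilon_k$. Starting from $S_0(a)=a-\E s$, define the following functions of $a\in\Hc$:
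\begin{align*}
B_k(a)&=T_kG_kS_k(a), & \tau_k(a)&=\Psi^*G_kS_k(a),\\
\eta_k(a)&=\chi_k\circ\tau_k(a)-\E[\chi_k\circ\tau_k(s)], & S_{k+1}(a)&=\Psi\eta_k(a).
\end{align*}
When the argument is omitted it is $s$, and then all these quantities have mean zero. We have
\begin{align}\label{eq:telescope}
S_k=B_k+\Psi\tau_k=B_k+\Psi(\tau_k-\eta_k)+S_{k+1}.
\end{align}
The function $\tau_k-\eta_k$ is the centered version of $\tau_k-\chi_k\circ\tau_k$, so it is bounded by $8\varepsilon_k$. Therefore $\theta=\sum_{k\ge0}(\tau_k-\eta_k)$ has mean zero and is bounded by $\varepsilon$.

\emph{2) Increments.} Let $s^-=s-\psi(z_n)$, and define the random kernels
\begin{align*}
J_k(z,z')&=\tau_k(s^-+\psi(z'))(z)-\tau_k(s^-)(z),\\
M_k(z,z')&=\eta_k(s^-+\psi(z'))(z)-\eta_k(s^-)(z).
\end{align*}
As operators on $L^2(\nu)$, $J_0=\Pi_0$ and $J_{k+1}=\Pi_{k+1}M_k$. Also $|M_k|\le|J_k|$ pointwise. We claim that $\|J_k\|_\op\le1+\sum_{j<k}1/(2\Lambda_j)$ and
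\begin{align}\label{eq:kernel}
\|J_k(\cdot,z')\|\le1,\qquad\|J_k(z,\cdot)\|\le T_k^{-1/2},\qquad|J_k(z,z')|\le T_k^{-1/2}.
\end{align}
These hold for $k=0$. Suppose they hold for $k$. By Taylor's formula,
\begin{align*}
\big|M_k(z,z')-\chi_k'\big(\tau_k(s^-)(z)\big)J_k(z,z')\big|\le\frac{J_k(z,z')^2}{2\varepsilon_k}.
\end{align*}
The kernel $J_k(z,z')^2$ has row integrals at most $1/T_k$ and column integrals at most $1$. Since $|\chi_k'|\le1$, the Schur test gives
\begin{align}\label{eq:Mop}
\|M_k\|_\op\le\|J_k\|_\op+\frac1{2\Lambda_k}\le2 .
\end{align}
The bounds on the operator norm and the columns of $J_{k+1}$ now follow from $\|\Pi_{k+1}\|_\op\le1$. The other two follow from $J_{k+1}(z,\cdot)=M_k^*\Pi_{k+1}(z,\cdot)$ and $J_{k+1}(z,z')=\ip{\Pi_{k+1}(z,\cdot)}{M_k(\cdot,z')}$. This proves the claim.

\emph{3) Decay.} Let $\mathcal E_k=\{z:|\tau_k(z)|>\varepsilon_k\}$, $\pi_k=\sup_z\Pr(z\in\mathcal E_k)$ and $\pi_{-1}=1$. By (\ref{eq:kernel}), $|J_k|\le\varepsilon_k$. So for $z\notin\mathcal E_k$ we have $|\tau_k(s^-)(z)|\le2\varepsilon_k$, and the whole row $M_k(z,\cdot)$ vanishes. For deterministic $b\in L^2(\nu)$, the Efron--Stein inequality and (\ref{eq:Mop}) give
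\begin{align*}
\E\ip b{\eta_k}^2\le n\,\E\ip b{M_k(\cdot,z_n)}^2=\E\|M_k^*b\|^2\le4\,\E\int_{\mathcal E_k}b^2\,d\nu\le4\pi_k\|b\|^2 .
\end{align*}
Apply this to $\eta_{k-1}$ with $b=T_k\Psi^*G_kv$. By (\ref{eq:spectral}),
\begin{align}\label{eq:Bvar}
\E\ip v{B_k}^2\le T_k\pi_{k-1}\qquad\text{for every fixed $v$ with }\|v\|\le1 .
\end{align}
This also holds for $k=0$, because $\E\ip v{B_0}^2\le T_0^2\|\Psi^*G_0v\|^2$. Taking $v=\psi(z)$ gives $\E\tau_k(z)^2\le\pi_{k-1}/T_k$. By Chebyshev's inequality $\pi_k\le\pi_{k-1}/\Lambda_k^2$, and hence $\pi_{k-1}\le64^{-2k}$.

For a random function $b$, write $\|b\|_*^2=\E\int b^2\,d\nu$. Let $N_k=\|\tau_k\|_*$, and note that $N_0^2\le n$. Use the Efron--Stein inequality at each $z$, then the row bound in (\ref{eq:kernel}), and then Chebyshev's inequality. With $\|\cdot\|_\HS$ the Hilbert--Schmidt norm, we get
\begin{align}\label{eq:HS}
N_{k+1}^2\le\|\eta_k\|_*^2\le\E\|M_k\|_\HS^2\le\frac{\E\nu(\mathcal E_k)}{T_k}\le\frac{N_k^2}{\Lambda_k^2}\le\frac{N_k^2}{64^2}.
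\end{align}
In particular $S_k\to0$ in mean square, and (\ref{eq:telescope}) gives $B=\sum_{k\ge0}B_k$ in mean square.

\emph{4) The two estimates.} We have $\ip AB=\ip\theta{\Psi^*B}$ and $\Psi^*B=\sum_kT_k\tau_k$. By (\ref{eq:HS}),
\begin{align*}
\|\theta-\tau_0\|_*\le\frac{2N_0}{63},\qquad\|\Psi^*B-T_0\tau_0\|_*\le T_0N_0\sum_{k\ge1}4^{-k}=\frac{T_0N_0}3 .
\end{align*}
Therefore $\E\ip AB\ge T_0N_0^2\,(1-\frac2{63}-\frac13-\frac2{189})\ge0$.

For the second estimate we may take $i=n$, by symmetry. For $k\ge1$ we have $B_k(s)-B_k(s^-)=T_kG_k\Psi M_{k-1}(\cdot,z_n)$, so
\begin{align*}
\E\|B_k(s)-B_k(s^-)\|^2\le\frac{T_k}{4n}\E\|M_{k-1}\|_\HS^2\le\frac{T_k}4\,64^{-2k}.
\end{align*}
The final bound also holds for $k=0$, where the increment has norm at most $1$. Let $s'=s^-+\psi(z')$, with $z'$ a new independent draw from $P$. Then $s'$ is independent of $z_n$, so (\ref{eq:Bvar}) gives $\E\ip{z_n}{B_k(s')}^2\le T_k64^{-2k}$. Passing from $s'$ to $s$ through $s^-$, we find
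\begin{align*}
\big(\E\ip{z_n}{B_k(s)}^2\big)^{1/2}\le2\sqrt{T_k}\,64^{-k}=\frac{2048}{\varepsilon}\,16^{-k}.
\end{align*}
Summing over $k$ finishes the proof.
\end{proof}

\subsection{Upper Bound}\label{sec:upper}

We can now show that the gap pays for the fluctuation.

\begin{lemma}\label{lem:key}
If $h\le1/(5c_1)$, then $Q\le\sigma/5+c\,(h^2+h/\sqrt n)$.
\end{lemma}

\begin{proof}
Let $\kappa=\sqrt{2\beta}$ and $\psi(z)=\kappa^{-1}g(z)z\,\I(z\in\mathcal N)$. By Lemma~\ref{lem:types}(a), $\|\psi(z)\|\le1$. Take $A$ and $B$ from Lemma~\ref{lem:decomp} with $\varepsilon=1/(20\kappa c_1)$. Let $F$ be the sum $\sum_ig(z_i)z_i\I(z_i\notin\mathcal N)$ minus its mean, and let $U=\sum_i\tilde r_iz_i$. The optimality condition gives
\begin{align*}
w_n-\E w_n=h(X+\kappa B),\qquad\text{where }X=F+\kappa A+U .
\end{align*}
By (\ref{eq:centered}), $\E U=0$ and
\begin{align*}
nQ=-\E\ip U{w_n}=-h\kappa\,\E\ip UB+h\,\E\ip{F+\kappa A-X}X .
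\end{align*}
We have $\ip{F-X}X\le\|F\|^2/4$. Since $\E A=0$ and $\E\ip AB\ge0$, we also have $h\,\E\ip AX\le\E\ip A{w_n}$. Hence
\begin{align}\label{eq:four}
nQ\le h\kappa\,\E|\ip UB|+\frac h4\E\|F\|^2+\kappa\,\E\ip A{w_m}+\kappa\,\E\ip A\Delta .
\end{align}

We bound the four terms in order. By (\ref{eq:centered}) and Lemma~\ref{lem:decomp},
\begin{align*}
\E|\ip UB|\le\sum_i\E|\tilde r_i\ip{z_i}B|\le\frac{2200}{\varepsilon}\,n\sqrt{\beta Q}.
\end{align*}
By independence and Lemma~\ref{lem:types}(b), $\E\|F\|^2\le nc_1(\sigma+Q)$. Since $|\theta|\le\varepsilon$ for every sample, Lemma~\ref{lem:types}(a) gives
\begin{align*}
\E\ip A{w_m}\le\varepsilon n\int_{\mathcal N}\E|\ip{w_m}z|\,dP(z)\le\varepsilon nc_1(\sigma+Q).
\end{align*}
Finally, $\E\|A\|^2\le\E\|A+B\|^2\le n$, so $\E\ip A\Delta\le h\sqrt{\beta n}$ by Lemma~\ref{lem:stab}. Substituting into (\ref{eq:four}), we obtain
\begin{align*}
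Q\le ch\sqrt Q+\frac{\sigma+Q}{10}+\frac{ch}{\sqrt n}.
\end{align*}
Now use $ch\sqrt Q\le\frac25Q+\frac58c^2h^2$ and rearrange.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $\ell$ be $\beta$-admissible. There is a constant $c$, depending only on $\beta$, such that for every distribution $P$ on the unit ball of $\Hc$, every $m\ge1$ and every $h>0$,
\begin{align}\label{eq:main}
\E R(w_m)\le\inf_{u\in\Hc}\Big\{L(u)+\frac{\|u\|^2}{hm}\Big\}+c\Big(h^2+\frac h{\sqrt m}\Big).
\end{align}
In particular, for $K\ge1$ and $h=(K/m)^{1/3}$,
\begin{align}\label{eq:rate}
\E R(w_m)\le\inf_{\|u\|^2\le K}L(u)+(2c+1)\Big(\frac Km\Big)^{2/3}.
\end{align}
\end{theorem}

\begin{proof}
If $h>1/(5c_1)$, then (\ref{eq:main}) is trivial once $c\ge25c_1^2$. Otherwise, combine Lemmas~\ref{lem:reduce} and~\ref{lem:key} with $\sigma\ge0$. For (\ref{eq:rate}), note that $K/(hm)=h^2$ and $m^{-1/2}\le h$.
\end{proof}

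In the parameters of ODM, let $\mathcal J(w)$ be the expectation of the objective (\ref{eq:odm}) at a fixed $w$. Then (\ref{eq:main}) bounds the expected error of ODM by
\begin{align*}
\frac{\min_w\mathcal J(w)}{C_1(1-D)^2}+c\Big(\frac{4C_1^2}{m^2}+\frac{2C_1}{m^{3/2}}\Big),
\end{align*}
and $c$ is an absolute constant when $C_2\le C_1$. The theorem can also be stated through the two statistics that motivated ODM.

\begin{corollary}\label{cor:cantelli}
Suppose that the margin $\ip vz$ of some unit vector $v$ has mean $\bar\gamma>0$ and variance $\hat\gamma$. For any $D\in[0,1)$ and $C_2\le C_1$, ODM with $2C_1/m=(m\bar\gamma^2)^{-1/3}$ satisfies
\begin{align*}
\E R(w_m)\le\frac{\hat\gamma}{\hat\gamma+\bar\gamma^2}+\frac{c}{(m\bar\gamma^2)^{2/3}},
\end{align*}
where $c$ is absolute. With the choice $2C_1=m^{2/3}$, which requires no knowledge of $P$, the same holds with remainder $c\,\bar\gamma^{-2}m^{-2/3}$.
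\end{corollary}

\begin{proof}
Here $\beta=1$ and $\ell(x)\le(1-x)^2$ for all $x$. The vector $u=\bar\gamma v/(\hat\gamma+\bar\gamma^2)$ satisfies $\E(1-\ip uz)^2=\hat\gamma/(\hat\gamma+\bar\gamma^2)$ and $\|u\|^2\le\bar\gamma^{-2}$. Apply Theorem~\ref{thm:upper}, noting that $\bar\gamma\le1$.
\end{proof}

The first term is exactly Cantelli's bound on the error of $v$ itself.

\subsection{Lower Bound}

We now show that (\ref{eq:rate}) is tight for ODM. The errors in the next theorem have strictly negative margins, so the treatment of ties plays no role.

\begin{theorem}\label{thm:lower}
Fix $D$ and the ratio $C_2/C_1$, and let $\ell$ be the loss (\ref{eq:odmloss}). There are constants $c_0,K_0>0$ with the following property. Let $K_0\le K\le m$. If $D=0$ and $C_2>0$, assume also that $K\ge K_0m^{1/4}\ln m$. Then for every $h>0$ there are a finitely supported distribution on a Euclidean unit ball and a vector $u$ with $\|u\|^2\le K$ such that
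\begin{align*}
\Pr(\ip{w_m}{z_{m+1}}<0)\ge L(u)+c_0\Big(\frac Km\Big)^{2/3}.
\end{align*}
\end{theorem}

\begin{proof}
Let $h_*=(K/m)^{1/3}\le1$.

\emph{1) $h\le h_*$.} In this case ODM underfits. Let $a=\sqrt{2/K}$, $q_\pm=a(e_1\pm3e_2)$ and $\pi=h_*^2/10^4$. Give $q_+$, $q_-$, $e_3$ the probabilities $3\pi$, $\pi$, $1-4\pi$. For $K\ge20$ these points lie in the unit ball, and $u=e_1/a+e_3$ has $\|u\|^2\le K$ and $L(u)=0$.

Let $n_\pm$ be the sample counts of $q_\pm$. We have $m\pi\ge K/10^4$. So for large $K_0$, Chebyshev's inequality shows that with probability at least $1/2$ both $n_+>2n_-$ and $n_++n_-\le5m\pi$. Assume this event.

The problem (\ref{eq:erm}) separates over $\operatorname{span}(e_1,e_2)$ and $e_3$. Comparing with zero, the first component of $w_m$ has squared norm at most $h(n_++n_-)\le K/2000$. Thus $|\ip{w_m}{q_\pm}|\le1/10$, and the residuals $r_\pm$ at $q_\pm$ lie in $[0.9,1.1]$. By the optimality condition,
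\begin{align*}
\ip{w_m}{q_-}=ha^2(10n_-r_--8n_+r_+)<0 .
\end{align*}
The error probability is therefore at least $\pi/2$.

\emph{2) $h>h_*$.} In this case we use the fact that ODM gives less weight to examples that can fit themselves. Let $\lambda=1$ if $C_2=0$, and $\lambda=\min\{1,2D/(1-D)\}$ otherwise. Then $\ell$ vanishes on $[1,1+\lambda]$. Put $H=c_2h_*$ and $\omega=H^2/240$, where $c_2$ is a small constant depending on $\lambda$. The constant $K_0$ is chosen after $c_2$, and $O(\cdot)$ hides constants that depend only on $\lambda$. Define
\begin{align*}
&a=H/(2\lambda), && v=a(e_1-e_2), && u=e_1+(1+\lambda)e_2 &&\text{if }\lambda>0,\\
&a=1/2, && v=ae_3, && u=e_1+e_2-He_3 &&\text{if }\lambda=0 .
\end{align*}
Let $\bar e=(e_1+e_2)/2$, and let $M$ be a large integer. Give each of $e_1,e_2$ probability $(3-H)/10$. Give $q_0=v-\omega\bar e$ probability $1/5$, and spread the remaining probability $(1+H)/5$ evenly over
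\begin{align*}
q_j=-v-\omega\bar e+\sqrt{H/h}\;e_{3+j},\qquad j=1,\ldots,M .
\end{align*}
All these points lie in the unit ball when $c_2$ is small. The points $q_0,\ldots,q_M$ have total probability $V=(2+H)/5$.

\emph{The comparator.} We have $\|u\|^2\le5$, $\ip uv=-H/2$ and $y_u:=\omega\ip u{\bar e}\in[0,2\omega]$. There is no loss at $e_1$ or $e_2$. Hence
\begin{align}\label{eq:comparator}
\begin{split}
L(u)&=\tfrac15\big[(1+H/2+y_u)^2+(1+H)(1-H/2+y_u)^2\big]\\
&\le V-H^2/20+6\omega=V-H^2/40 .
\end{split}
\end{align}

\emph{A typical sample.} Let $n_1,n_2,n_0$ be the counts of $e_1,e_2,q_0$. Let $n'$ be the number of other examples divided by $1+H$, and put $N=n_0+n'$ and $\delta=\omega/(16a)$. Call the sample \emph{good} if $n_0,n_1,n_2\ge m/8$, if $|n_0-n'|\le\delta N$, and if no $q_j$ with $j\ge1$ occurs twice. Since $\E n_0=\E n'$, Hoeffding's inequality shows that the sample fails to be good with probability at most
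\begin{align*}
5\exp(-m\delta^2/128)+m^2/M .
\end{align*}
The first term is at most $H^2/200$ for large $K_0$. Indeed, if $\lambda>0$, then $\delta=\lambda H/1920$, and $e^{-x}\le2/x^2$ bounds the term by $O(m^{-2}H^{-4})=O(H^2c_2^{-6}K^{-2})$. If $\lambda=0$, then $\delta=H^2/1920$ and $mH^4\ge c_2^4K_0^{4/3}\ln m$. The term is then at most $5/m$, while $H^2\ge c_2^2K_0/m$.

\emph{The solution on a good sample.} Let $w$ minimize $\sum_i(1-\ip w{z_i})^2+\|w\|^2/h$. We will show that $w=w_m$. Write $w^{(k)}=\ip w{e_k}$, $x=\ip wv$ and $y=\omega\ip w{\bar e}$. The point $q_0$ has margin $x-y$. For $j\ge1$, the optimality condition in coordinate $3+j$ shows that an unobserved $q_j$ has margin $-x-y$, and that an observed $q_j$ has residual $(1+x+y)/(1+H)$. The conditions in the first three coordinates become
\begin{align}\label{eq:normal}
\begin{split}
(n_k+1/h)\,w^{(k)}&=n_k+\Phi_k,\qquad\Phi_k=d\ip v{e_k}-\omega d'/2\qquad(k=1,2),\\
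w^{(3)}/h&=d\ip v{e_3},
\end{split}
\end{align}
where
\begin{align*}
d=(n_0-n')(1+y)-Nx,\qquad d'=N(1+y)-(n_0-n')x .
\end{align*}

Comparing $w$ with zero gives $|w^{(k)}-1|\le3$ for $k=1,2$, so $|y|\le4\omega$. If $\lambda>0$, it also gives $|x|\le6a$. If $\lambda=0$, the last equation of (\ref{eq:normal}) reads $(N+4/h)x=(n_0-n')(1+y)$, so $|x|\le2\delta=\omega/4$. In both cases, for small $c_2$, we obtain $N/2\le d'\le2N$ and $|\Phi_k|=O(H^2m)$. Also $1/(hm)\le h_*^2/K\le H^2$. Therefore (\ref{eq:normal}) gives $w^{(k)}=1+O(H^2)$ for $k=1,2$. If $\lambda>0$, this improves the bound on $|x|$ to $O(H^3)$. For small $c_2$ we conclude, in both cases, that
\begin{align}\label{eq:xy}
|x|\le\omega/4,\qquad y\ge\omega/2 .
\end{align}

It follows that $|d\ip v{e_k}|\le aN(2\delta+\omega/4)\le N\omega/4$ for $k=1,2$. Hence $\Phi_k\le0$ and $w^{(k)}\le1$. By (\ref{eq:xy}), all observed points $q_j$ have positive residuals too. So every training margin is at most $1$, and there $\ell$ has the same derivative as the squared loss. Thus $w$ satisfies the optimality condition of (\ref{eq:erm}), and $w=w_m$.

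By (\ref{eq:xy}), $q_0$ and all unobserved $q_j$ have negative margins. For large $M$, the error probability is therefore at least
\begin{align*}
V-H^2/200-(m^2+m)/M\ge V-H^2/80 .
\end{align*}
By (\ref{eq:comparator}), this is at least $L(u)+c_2^2h_*^2/80$.
\end{proof}

Every law of $z$ arises with the linear kernel, by multiplying $z$ by an independent uniform label. In the range of Theorem~\ref{thm:lower}, the two theorems thus determine the worst case of ODM up to constant factors:
\begin{align*}
\inf_{h>0}\ \sup_P\Big\{\E R(w_m)-\inf_{\|u\|^2\le K}L(u)\Big\}=\Theta\big((K/m)^{2/3}\big).
\end{align*}

\section{Related Work}\label{sec:related}

The analysis of \citet{ZZ16} belongs to a line of leave-one-out bounds for kernel classifiers \citep{JH99,VC00}. The closest predecessor of Theorem~\ref{thm:upper} is the work of \citet{Zhang03}, who turned such bounds into comparisons with the best regularized loss, as in (\ref{eq:first}). \citet{SST10} and \citet{LY20} obtained similar rates for smooth losses by other methods. Recent leave-one-out inequalities for fixed samples cover the hard-margin SVM \citep{RR26}, VC classes \citep{MQZ26} and finite classes \citep{GQ26}. The last two allow noise, and their remainders are of order $m^{-1/2}$ at a constant noise level.

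Uniform margin bounds for halfspaces were sharpened by \citet{GKL20} and \citet{LS25}. They also have a square-root term when a constant fraction of the margins is small. \citet{QAZG22} gave a bound involving the average margin and the semi-variance. \citet{HK26} proved a sharp high-probability bound for the SVM on separable data. Their proof, like ours, averages the optimality condition over a random training set, though they use it for an entropy estimate.

The idea of spending the gap between the surrogate loss and the error comes from online classification \citep{vdH20,SBTO24}. There it gives a remainder of order $K/m$, but for different algorithms, which randomize their predictions in order to create a gap at margin zero. ODM predicts with the sign of a linear function and has no such gap. Lemma~\ref{lem:key} shows that sampling alone creates enough of one to cancel the first-order term. Theorem~\ref{thm:lower} shows that ODM cannot reach the rate of the randomized methods.

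\section{Conclusions}\label{sec:conc}

Leave-one-out bounds charge ODM linearly for the influence of each example on its own margin. We have shown that on i.i.d.\ data the charge is of second order. This lowers the worst-case remainder from $\sqrt{K/m}$ to $(K/m)^{2/3}$, which is optimal for ODM with parameters fixed before sampling. The gain concerns noisy problems: when the best loss is below $(K/m)^{1/3}$, the bound (\ref{eq:first}) is smaller and remains available. Our bound compares the error with a population quantity, whereas (\ref{eq:old}) is expressed through the dual solution, and we have not optimized constants. It remains to treat non-smooth objectives such as ODM$^L$, and to find the exact rate for $D=0$ and $C_2>0$ when $K$ is below $m^{1/4}\ln m$.

\end{document}
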